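# Variable relaxation parameters in the SOR method for generalized least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jacobi matrix of the 2-cyclic SOR method for generalized least squares problems has its eigenvalues on a cross $[-\beta,\beta]\cup[-i\alpha,i\alpha]$. The best constant relaxation parameter can then be far slower than the conjugate gradient method. We ask how much of this loss is recovered when the parameter changes from sweep to sweep, measuring asymptotic rates in the worst case over the cross. Complex parameters always recover the conjugate gradient (Chebyshev) rate. Positive parameters recover it if and only if $\alpha=0$, $\beta=0$ or $\alpha=\beta$. As $\alpha\to\infty$ and $\beta\to1$, the optimal rate with positive parameters is asymptotic to $(\psi+\sinh\psi)/(\alpha\log\alpha)$, where $\cosh\psi=1+(1-\beta^2)\log\alpha$. If also $(1-\beta^2)\log^2\alpha\to0$, the loss against conjugate gradients is asymptotically a factor $\sqrt{(\log\alpha)/2}$ for positive parameters, and a factor $\log\alpha$ for parameters in $(0,2)$.

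*Keywords:* Generalized least squares problems; SOR method; Conjugate gradient method; Periodic Jacobi matrices

*AMS classification:* 65F10; 65F20

## 1. Introduction

Consider the generalized least squares problem

$$\min_{x\in\mathbb R^n}(Ax-b)^{\mathrm T}W^{-1}(Ax-b),\tag{1.1}$$

with $A\in\mathbb R^{m\times n}$ of rank $n<m$ and $W$ symmetric positive definite. Yuan [14] studied a 2-cyclic block SOR method for (1.1), and a conjugate gradient method for a reduced system of order $m-n$. He showed that the Jacobi eigenvalues lie on a cross $[-\beta,\beta]\cup[-i\alpha,i\alpha]$ with $\beta<1$. For ordinary least squares problems, where Freund [2] had compared the two methods, the real arm is absent.

Assume $\alpha+\beta>0$, and put $\varepsilon=1-\beta^2$ and $L=1+\alpha^2$. By the *rate* of a method we mean minus the logarithm of its convergence factor. The rate of SOR with the best constant parameter [14, Theorem 3.2] and the Chebyshev rate of conjugate gradients, preconditioned by the same diagonal block, are

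$$R_b=2\log\frac{1+\sqrt{1+\alpha^2-\beta^2}}{\alpha+\beta},\qquad R_{CG}=\log\frac{\sqrt L+\sqrt\varepsilon}{\sqrt L-\sqrt\varepsilon}.\tag{1.2}$$

These agree when one arm is absent. But for fixed $\alpha>0$ and small $\varepsilon$, the first is of order $\varepsilon$ and the second of order $\sqrt\varepsilon$. The real arm calls for overrelaxation and the imaginary arm for underrelaxation, and one constant cannot supply both. Can SOR catch up by using them in different sweeps?

Variable parameters are classical for real Jacobi spectra [4, 13], where they cannot improve the worst-case asymptotic rate on $[-\beta,\beta]$. For the cross, Eiermann and Varga [1] studied semi-iterative acceleration of stationary SOR, and Hadjidimos and Stratis [5] minimized the norm of the stationary SOR operator. Semi-iteration with a fixed complex parameter is treated in [6]. Semi-iteration reaches $R_{CG}$ by recombining iterates, whereas we change only the relaxation parameter. A related question for gradient descent-ascent is studied in [9]. We know of no earlier determination of the optimal rate of variable-parameter SOR on the cross.

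We find exactly when positive parameters reach $R_{CG}$, and we find their optimal rate, with its constant, as $\alpha\to\infty$ and $\varepsilon\to0$. If in addition $\varepsilon\log^2\alpha\to0$, the results read as follows.

| Parameters | Optimal rate is asymptotic to |
|---|---|
| real and constant [14] | $\varepsilon/\alpha$ |
| variable, in $(0,2)$ | $R_{CG}/\log\alpha$ |
| variable, positive | $R_{CG}\sqrt{2/\log\alpha}$ |
| variable, complex | $R_{CG}\sim2\sqrt\varepsilon/\alpha$ |

Section 2 describes the method and relates positive parameters to Hermitian matrices. Section 3 gives the exact comparison with conjugate gradients, Section 4 treats ill-conditioned problems, and Section 5 contains remarks and open problems.

## 2. SOR method with variable parameters

### 2.1. The algorithm and its rate

As in [14], split $A$ into row blocks $A_1,A_2$ with $A_1$ square and nonsingular. Split $W$, $b$ and the weighted residual $r=W^{-1}(b-Ax)$ conformally, and let $P=A_2A_1^{-1}$.

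**Algorithm 2.1.**

(1) Choose $x,r_1,r_2$ and parameters $\omega_1,\omega_2,\dots$;

(2) For $k=1,2,\dots$, perform the sweep

$$\begin{aligned}
r_1&\leftarrow(1-\omega_k)r_1-\omega_kP^{\mathrm T}r_2,\\
x&\leftarrow(1-\omega_k)x+\omega_kA_1^{-1}[b_1-(W_{12}-W_{11}P^{\mathrm T})r_2],\\
r_2&\leftarrow(1-\omega_k)r_2+\omega_kW_{22}^{-1}[b_2-W_{12}^{\mathrm T}r_1-A_2x].
\end{aligned}$$

This is the cyclic order of updates in [14, Algorithm 3.1], with the parameter changed after each update of $r_2$. The errors $e_1$ in $(x,r_1)$ and $e_2$ in $r_2$ obey

$$e_1\leftarrow(1-\omega)e_1+\omega B_1e_2,\qquad e_2\leftarrow(1-\omega)e_2+\omega B_2e_1,$$

where $B_1,B_2$ are the off-diagonal blocks of the Jacobi matrix, and

$$E=B_2B_1=I-W_{22}^{-1}N,\qquad N=(P,-I)W(P,-I)^{\mathrm T}.$$

Here $N$ is the matrix of the reduced system. The matrix $W_{22}^{-1}N$ is diagonalizable, with eigenvalues $\lambda$ in $\Lambda=[\varepsilon,L]$. Every $\lambda\in\Lambda$ occurs for some problem, already with $m=2$ and $n=1$.

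Let $\xi,\eta$ be the components of $B_2e_1,e_2$ along an eigenvector, and put $t=1-\lambda$. A sweep gives

$$\xi'=(1-\omega)\xi+\omega t\eta,\qquad \eta'=(1-\omega)\eta+\omega\xi'.\tag{2.1}$$

With $v=t\eta-\xi$ this becomes

$$\xi'=\xi+\omega v,\quad v'=(1-\omega)^2v-\omega\lambda\xi',\qquad\text{with matrix}\quad M_\omega(\lambda)=\begin{pmatrix}1&\omega\\-\omega\lambda&(1-\omega)^2-\omega^2\lambda\end{pmatrix}.\tag{2.2}$$

We call a finite sequence $\boldsymbol\omega=(\omega_1,\dots,\omega_k)$ a *cycle*, and write

$$T(\lambda)=M_{\omega_k}(\lambda)\cdots M_{\omega_1}(\lambda),\qquad D=\prod_{i=1}^k(1-\omega_i).$$

Thus $\det T=D^2$. By induction, the matrix of $k$ steps of (2.1) and the full error operator are

$$\begin{pmatrix}D+tp_1(t)&tp_2(t)\\p_3(t)&p_4(t)\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}DI+B_1p_1(E)B_2&B_1p_2(E)\\p_3(E)B_2&p_4(E)\end{pmatrix},$$

with the same polynomials $p_j$ of degree at most $k$. By Markov's inequality, removing a factor $t$ from a polynomial of degree $O(k)$ increases its maximum on $[-\alpha^2,\beta^2]$ by a factor $O(k^2)$. Hence $T$ determines the worst-case exponential rate. For a set $\Omega$ of admissible parameters we define

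$$R(\Omega)=\sup_{\omega_1,\omega_2,\ldots\in\Omega}\ \liminf_{k\to\infty}\Big(-\frac1k\log\max_{\lambda\in\Lambda}\|T(\lambda)\|\Big).$$

We study $R_2=R((0,2))$, $R_+=R((0,\infty))$ and $R(\mathbb C)$.

We use two facts from potential theory [8]. Let $I$ be a compact interval, $\chi_I$ its arcsine distribution, and $G_I$ its Green function with pole at infinity. Then

$$\int\log|w-\lambda|\,d\chi_I(w)=\log(|I|/4)+G_I(\lambda).$$

Also, every function $u$ subharmonic in $\mathbb C$ with $u\le\log|\lambda|+O(1)$ at infinity satisfies the Bernstein–Walsh inequality

$$u\le\max_Iu+G_I.\tag{2.3}$$

Since $T_{11}(0)=1$ and $G_\Lambda(0)=R_{CG}$, we obtain

$$0<R_b\le R_2\le R_+\le R(\mathbb C)\le R_{CG}.$$

Let $\rho$ denote the spectral radius. For a cycle, put

$$u(\lambda)=\frac1k\log\rho(T(\lambda)),\qquad R_{\boldsymbol\omega}=-\max_\Lambda u.$$

**Lemma 2.1.** *Let $\mathfrak m$ be a finite positive measure on a compact set of cycles with bounded lengths $k$ and entries in $\Omega$. If $\int\log\rho(T(\lambda))\,d\mathfrak m\le-c<0$ on $\Lambda$, then $R(\Omega)\ge c/\int k\,d\mathfrak m$. In particular, $R(\Omega)=\sup_{\boldsymbol\omega}R_{\boldsymbol\omega}$ for the three sets above.*

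**Proof.** The continuous functions $f_j=\max\{2^{-j}\log\|T^{2^j}\|,-j\}$ decrease to $\log\rho(T)$. Let $0<c'<c$. By monotone convergence and compactness, $\int f_j\,d\mathfrak m<-c'$ on $\Lambda$ for some $j$.

Approximate $\mathfrak m$ by a finitely supported measure with rational weights, keeping this inequality. Concatenate the $2^j$-fold repetitions of its cycles in these proportions, and repeat the result periodically. Submultiplicativity of the norm gives the first assertion. The second follows by taking point masses and using $\rho(T)\le\|T\|$. □

### 2.2. Positive parameters

Let all $\omega_i>0$, and put $g_i=1/\omega_i$. Indices are read modulo $k$, and $\langle\cdot\rangle$ denotes the average over the cycle. Repeating a cycle does not change $u$, so we may assume $k\ge3$.

Let $\mathbf e_1,\dots,\mathbf e_k$ be the coordinate vectors and $\mathbf e_0=e^{i\varphi}\mathbf e_k$. Define the Hermitian matrix

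$$H_\varphi=I+\sum_{j=1}^k(g_j-1)c_jc_j^*,\qquad c_j=\sqrt{g_j}\,\mathbf e_j-\sqrt{g_{j-1}}\,\mathbf e_{j-1}.\tag{2.4}$$

It is cyclic tridiagonal. Its diagonal entries, and the squared moduli of its off-diagonal entries, are

$$d_j=(g_j-1)^2+g_jg_{j+1},\qquad a_j^2=g_jg_{j+1}(g_{j+1}-1)^2.\tag{2.5}$$

Let $\nu$ be the normalized eigenvalue distribution of $H_\varphi$, averaged over $\varphi\in[0,2\pi]$. Part (a) below is the Floquet–Thouless formula for these matrices (cf. [11]).

**Lemma 2.2.**

(a) *The measure $\nu$ is supported in $[0,\infty)$, and*

$$u(\lambda)=\int\log|w-\lambda|\,d\nu(w)-2\langle\log g\rangle.\tag{2.6}$$

*Moreover $ku\ge\log|D|$, with equality at every eigenvalue of every $H_\varphi$. If $|D|\le1$, in particular if $R_{\boldsymbol\omega}>0$, then*

$$u(\lambda)=\int\log|1-\lambda/w|\,d\nu(w).\tag{2.7}$$

(b) *The number of eigenvalues of $H_\varphi$ below $1$ is at most the number of parameters greater than $1$.*

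(c) *If two positive cycles of equal length differ in a fraction $\theta$ of their places, then*

$$\Big|\int f\,d\nu-\int f\,d\tilde\nu\Big|\le3\theta\operatorname{Var}f,$$

*where $\operatorname{Var}f$ is the total variation of $f$ on $[0,\infty)$.*

**Proof.** The quadratic form of $H_\varphi$ is $\sum_j|(g_j-1)y_j-\sqrt{g_{j-1}g_j}\,y_{j-1}|^2$, with a phase factor in $y_0$. So $H_\varphi$ is positive semidefinite. Eliminating $v$ from (2.2) gives

$$-g_jg_{j+1}\xi_{j+1}+d_j\xi_j-(g_j-1)^2\xi_{j-1}=\lambda\xi_j.$$

Suppose $D\ne0$. The substitution $\xi_j=y_j\sqrt{g_j}\prod_{i\le j}(1-\omega_i)$ shows that $\lambda$ is an eigenvalue of $H_\varphi$ exactly when $T(\lambda)$ has eigenvalues $De^{\pm i\varphi}$. Comparing zeros and leading coefficients, we get

$$\operatorname{tr}T(\lambda)-2D\cos\varphi=\Big(\prod_j\omega_j^2\Big)\det(H_\varphi-\lambda I).$$

This holds first when the left side has simple zeros, which excludes finitely many $\varphi$. By continuity it holds for all $\varphi$, and also for $D=0$.

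If $\zeta\neq0$ is a dominant eigenvalue of $T$, the left side equals $(\zeta-De^{i\varphi})(\zeta-De^{-i\varphi})/\zeta$. By Jensen's formula, the mean of its log modulus is $\log|\zeta|$. This proves (2.6). The inequality in (a) follows from $\det T=D^2$, and (2.7) follows because $T(0)$ has eigenvalues $1$ and $D^2$.

Part (b) is immediate from (2.4). Changing one parameter changes $H_\varphi$ only in a $3\times3$ principal submatrix. By interlacing, the distribution functions in (c) differ by at most $3\theta$, and integration by parts finishes the proof. □

**Lemma 2.3.** *For a positive cycle and $\tau>0$,*

$$u(-\tau^2-2\tau)\ge\langle\log(1+\tau\omega)\rangle.\tag{2.8}$$

*If all $\omega_i\le h\le1$, then*

$$\frac{\langle\omega\rangle}2\le\int\frac{d\nu(w)}w\le\frac{\langle\omega\rangle}{2-h}.\tag{2.9}$$

**Proof.** For $s>0$, the matrix $M_\omega(-s)$ is nonnegative. If $s=\tau^2+2\tau$, then

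$$M_\omega(-s)(1,\tau)^{\mathrm T}\ge(1+\omega\tau)(1,\tau)^{\mathrm T},$$

which proves (2.8). If instead $\tau=s/(2-h)$ and $\omega\le h$, the reverse vector inequality holds, so $u(-s)\le s\langle\omega\rangle/(2-h)$. Divide both bounds by $s$, use (2.7), and let $s\downarrow0$. □

## 3. Comparison with the conjugate gradient method

We first show that the form of the SOR sweep is no obstacle by itself. The proof follows Friedland's approach to inverse eigenvalue problems [3].

**Theorem 3.1.** *Let $p$ be a polynomial of degree exactly $k$ with $p(0)=1$. There are complex $\omega_1,\dots,\omega_k$ whose sweeps, applied after a sweep with $\omega=1$, multiply $e_2$ by $p(W_{22}^{-1}N)$. Consequently $R(\mathbb C)=R_{CG}$.*

**Proof.** After a sweep with $\omega=1$ we have $\xi_0=\eta_0$. With $g_i=1/\omega_i$, (2.1) gives

$$g_i^2(\eta_i-\eta_{i-1})-h_i(\eta_{i-1}-\eta_{i-2})=-\lambda\eta_{i-1},$$

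where $h_1=0$ and $h_i=(g_i-1)(g_{i-1}-1)$ for $i>1$. Let $K$ be tridiagonal with $K_{ii}=g_i^2+h_i$, $K_{i,i+1}=-g_i^2$ and $K_{i,i-1}=-h_i$. Then

$$\eta_k=\eta_0\det(K-\lambda I)\Big/\prod g_i^2.$$

Setting $\lambda=0$ shows that $\det K=\prod g_i^2$, whatever the values of $h_2,\dots,h_k$. It therefore suffices to make the eigenvalues of $K$ equal to the zeros of $p$. The $g_i$ are then automatically nonzero.

Prescribing the characteristic polynomial gives $k$ equations in $g_1,\dots,g_k$, of degrees at most $2,4,\dots,2k$. Homogenized to these degrees, they have a common zero in complex projective $k$-space. A zero at infinity would be a vector $g\ne0$ for which the matrix $K^0$, formed with $h_i=g_ig_{i-1}$ for $i>1$, is nilpotent.

Take a maximal run of nonzero entries of such a $g$. The characteristic polynomial of the corresponding diagonal block divides that of $K^0$. Since $h_i=0$ at the first index of the run, the block has determinant $\prod g_i^2\neq0$, the product being over the run. This contradicts nilpotency, so the common zero is finite.

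The cycle $(1,\omega_1,\dots,\omega_k)$ has $\rho(T(\lambda))=|(1-\lambda)p(\lambda)|$. Taking normalized Chebyshev polynomials of $\Lambda$ and letting $k\to\infty$ proves the last assertion. □

Thus complex parameters can reproduce any given conjugate gradient iterate for $r_2$. Positive parameters are much more restricted. The moment comparison in the next proof is the device used by Simon [10] for regular Jacobi matrices.

**Theorem 3.2.** *We have $R_+=R_{CG}$ if and only if $\alpha=0$, $\beta=0$ or $\alpha=\beta$. If $\alpha=\beta$, this rate is attained by alternating the two parameters*

$$\frac1{1+d},\quad\frac1{1-d},\qquad d=\frac{\sqrt{1+\beta^2}-\sqrt{1-\beta^2}}2.\tag{3.1}$$

**Proof.** If $\alpha\beta=0$, then $R_b=R_{CG}$ by (1.2). If $\alpha=\beta$, then $1-d^2=(\sqrt L+\sqrt\varepsilon)^2/4$ and $4d^2(1-d^2)=\beta^4$. For the cycle (3.1), multiplication gives

$$\operatorname{tr}T=\frac{(\lambda-1)^2-2d^2(1-d^2)}{(1-d^2)^2},\qquad|D|=\frac{d^2}{1-d^2}=e^{-2R_{CG}}.$$

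Hence $|\operatorname{tr}T|\le2|D|$, and so $\rho(T)=|D|$, throughout $\Lambda$.

Conversely, suppose that $\alpha\beta>0$ and that a sequence of positive cycles has $R_{\boldsymbol\omega}\to R_{CG}$.

*Step 1: the limit of $\nu$.* We have $u\le G_\Lambda-R_{\boldsymbol\omega}$ and $u(0)=0$. We use the following compactness theorem [7, Theorem 4.1.9]. If subharmonic functions are locally uniformly bounded above and do not tend to $-\infty$ locally uniformly, then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $u_*$, and $u_*\ge\limsup u$ along it.

Here $u_*\le G_\Lambda-R_{CG}$, with equality at $0$. By the maximum principle, equality holds on $\mathbb C\setminus\Lambda$. Taking Laplacians gives $\nu\to\chi_\Lambda$ weakly.

*Step 2: the limit of the parameters.* Let $\theta$ be the fraction of indices with $g_j>C_0=1+\sqrt{L+1}$. At least a third of them can be chosen pairwise nonadjacent. On these coordinates $H_\varphi$ is diagonal, with entries greater than $L+1$. Hence $\theta\le3\nu((L+1,\infty))\to0$.

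Replace these $g_j$ by $1$. By Lemma 2.2(c), we still have $\nu\to\chi_\Lambda$, and the supports are now uniformly bounded. Extend each cycle periodically and shift it uniformly at random. A subsequence converges in law to a stationary random sequence $(g_j)$ in $[0,C_0]^{\mathbb Z}$.

*Step 3: the entries (2.5) are constant.* Put $\bar\lambda=(L+\varepsilon)/2$ and $c=(L-\varepsilon)/4$. Comparing the first two moments of $\nu$ with those of $\chi_\Lambda$ gives

$$\mathbb E d_0=\bar\lambda,\qquad\mathbb E(d_0-\bar\lambda)^2+2\mathbb Ea_0^2=2c^2.\tag{3.2}$$

Let $\lambda=1-\mu^2$ be nonreal, with $|\mu|\le1$. By (2.1), the matrices $g^2M_{1/g}(\lambda)$ are simultaneously similar to

$$g(g-1)I+\begin{pmatrix}0&g\mu\\(g-1)\mu&\mu^2\end{pmatrix}.$$

Taking norms in (2.6) and passing to the limit, we obtain

$$\log c\le\int\log|w-\lambda|\,d\chi_\Lambda(w)\le\mathbb E\log\big(g_0|g_0-1|+C_1|\mu|\big),$$

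where $C_1$ depends only on $C_0$. Let $\mu\to0$. Monotone convergence and stationarity give $\mathbb E\log a_0\ge\log c$. Jensen's inequality and (3.2) now force $d_j=\bar\lambda$ and $a_j=c$ for all $j$, almost surely.

*Step 4: solving for $g_j$.* Put $X_j=(g_j-1)^2$ and $Y_j=g_jg_{j+1}$. Then $X_j+Y_j=\bar\lambda$ and $X_{j+1}=c^2/(\bar\lambda-X_j)$. This map is increasing, so $(X_j)$ is monotone. Being bounded and stationary, it is almost surely constant in $j$.

The constant values satisfy $X+Y=\bar\lambda$ and $XY=c^2$, that is,

$$\sqrt X+\sqrt Y=\sqrt L,\qquad|\sqrt X-\sqrt Y|=\sqrt\varepsilon.$$

Each $g_j$ equals $1\pm\sqrt X$. If $g_0=g_1$, then $\sqrt Y=1\pm\sqrt X$, so $\varepsilon=1$ or $L=1$, which is excluded. Hence $Y=1-X$. Thus $L+\varepsilon=2$, which means $\alpha=\beta$. □

## 4. Ill-conditioned problems

In this section $\ell=\log\alpha$. The symbol $o(1)$ refers to $\alpha\to\infty$ and $\varepsilon\to0$, with no relation assumed between them, and is uniform over cycles. The letter $C$ denotes absolute constants.

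### 4.1. The cost of large parameters

Call a parameter *large* if it exceeds $1/\ell$. The next lemma rests on the fact that each large parameter amplifies the imaginary arm by about $\alpha^2$ in geometric mean, however the parameters are ordered.

**Lemma 4.1.** *Let a positive cycle have $R_{\boldsymbol\omega}>0$. Let $\theta$ be its fraction of large parameters, and let $F=\langle\omega\mathbf 1_{\omega\le1/\ell}\rangle$. Then*

$$F\le\frac{2+o(1)}\alpha,\qquad\nu([0,1))\le\theta\le\frac{1+o(1)}{\alpha\ell},\qquad\int_{[1,\infty)}\frac{d\nu(w)}w\le\frac{1+o(1)}\alpha.$$

**Proof.** Write $G=G_{[1,L]}$ and $\chi=\chi_{[1,L]}$. By (2.8) and (2.3),

$$\langle\log(1+\tau\omega)\rangle\le G(1-(1+\tau)^2)=2\operatorname{arsinh}\frac{1+\tau}\alpha\le\frac{2(1+\tau)}\alpha.$$

The choice $\tau=\sqrt\ell$ gives the bound on $F$.

Replace every large parameter by $1/\alpha$, and mark the new cycle with a tilde. We first compare the cycles at $\lambda=-\alpha^2$. In the coordinates $(\xi,v/\alpha)$, the matrix $M_\omega(-\alpha^2)$ becomes

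$$S_\omega=\begin{pmatrix}1&\omega\alpha\\\omega\alpha&(1-\omega)^2+\omega^2\alpha^2\end{pmatrix}.$$

For $\alpha\ge4$, every $S_\omega$ preserves the cone $0\le y_1\le2y_2$, as one checks on $(0,1)$ and $(2,1)$. For $y,z$ in this cone,

$$y^{\mathrm T}S_\omega z\ge\omega^2\alpha^2y_2z_2,\qquad y^{\mathrm T}S_{1/\alpha}z\le10y_2z_2.$$

The matrices are symmetric, so these inequalities apply at every position of a product $(1,1)S\cdots S(1,1)^{\mathrm T}$. Replace the large parameters one at a time in a high power of the cycle, and take roots. This yields

$$u(-\alpha^2)\ge\tilde u(-\alpha^2)+\theta\log\frac{\alpha^2}{10\ell^2}.\tag{4.1}$$

Next we transfer this comparison to $[1,L]$. Let

$$f(w)=\log(\alpha^2/4)+G(w)-\log(w+\alpha^2).$$

In the variable $y=(w-1)/\alpha^2$, this is $G_{[0,1]}(y)-\log(4(y+1+\alpha^{-2}))$, whose derivative is $O(y^{-2})$ at infinity. Hence $\operatorname{Var}f\le C$. By (2.6), $\int f\,d\nu=\int u\,d\chi-u(-\alpha^2)$. Lemma 2.2(c) and (4.1) therefore give

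$$0\ge\int u\,d\chi\ge\int\tilde u\,d\chi+\theta(2\ell-2\log\ell-C).$$

By Lemma 2.2(a),

$$\tilde u\ge\langle\log(1-\tilde\omega)\rangle\ge-\frac{F+\theta/\alpha}{1-1/\ell}.$$

Thus $2\ell\theta\le(1+o(1))F$. Also $\nu([0,1))\le\theta$ by Lemma 2.2(b).

Finally, apply Lemma 2.2(c) to $\min(1,1/w)$, and (2.9) to the new cycle:

$$\int_{[1,\infty)}\frac{d\nu}w\le\frac{F+\theta/\alpha}{2-1/\ell}+3\theta\le\frac{1+o(1)}\alpha.\qquad\square$$

Our constructions use the optimal constant parameters for the two separate arms,

$$\omega_+=\frac2{1+\sqrt\varepsilon},\qquad\omega_-=\frac2{1+\sqrt L}.$$

The trace and determinant show that $\rho(M_\omega(\lambda))=|1-\omega|$ for $\lambda$ between $1$ and $(2/\omega-1)^2$. For the constant cycle $\omega_-$, the measure $\nu$ lies in $[1,\infty)$, so (2.7) and (2.9) give $u(\lambda)\le-\lambda\omega_-/2$ on $[0,1]$.

Fix $\kappa>0$, and put $Q=2(1+\kappa)\ell/\omega_-\sim(1+\kappa)\alpha\ell$. Then

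$$Q\log\rho(M_{\omega_-}(\lambda))\le\begin{cases}-(1+\kappa)\ell\lambda,&0\le\lambda\le1,\\-2(1+\kappa)\ell,&1\le\lambda\le L.\end{cases}\tag{4.2}$$

### 4.2. Parameters between 0 and 2

**Theorem 4.2.** *Put $z=\ell\sqrt\varepsilon$. As $\alpha\to\infty$ and $\varepsilon\to0$,*

$$(1-o(1))\Big(1+\frac z2\Big)\le\frac{\alpha\ell}{2\sqrt\varepsilon}R_2\le(1+o(1))\big(\sqrt{1+z}+\sqrt z\big)^2.$$

*In particular, $R_2\sim R_{CG}/\log\alpha$ if $z\to0$. The lower bound uses only $\omega_+$ and $\omega_-$.*

**Proof.** In Lemma 2.1, give weight $1$ to $\omega_+$ and weight $Q$ to $\omega_-$. We have $\log\rho(M_{\omega_+})\le-2\sqrt\varepsilon$ on $[\varepsilon,1]$ and $\log\rho(M_{\omega_+})\le2\ell+C$ on $[1,L]$. Since $2\sqrt\varepsilon+\ell\varepsilon=o(\ell)$, (4.2) shows that eventually we may take $c=2\sqrt\varepsilon+\ell\varepsilon$. As $\kappa$ is arbitrary, the lower bound follows.

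For the upper bound, take a cycle in $(0,2)$ with $R_{\boldsymbol\omega}>0$, and let $\varepsilon<s\le1$. Apply $M_\omega(-s)$ to a nonnegative vector with $\max(\xi+v,v/\sqrt s)\le1$.

- If $\omega\le1$, then $v'\le\sqrt s$ and $\xi'+v'\le1+\omega s$.
- If $1<\omega<2$, then $\xi'\le1+\sqrt s$ and $v'\le\sqrt s(1+2\sqrt s+2s)$.

It follows that

$$u(-s)\le\theta(2\sqrt s+4s)+Fs.\tag{4.3}$$

On $(\varepsilon,\infty)$ take the positive measure

$$d\chi(\lambda)=\Big(\frac1\lambda-\frac1{\lambda+s}\Big)\frac{d\lambda}{\pi\sqrt{\lambda-\varepsilon}},$$

of mass $\varepsilon^{-1/2}-(\varepsilon+s)^{-1/2}$. The substitution $\lambda=\varepsilon+y^2$ and Poisson's formula give, for $w>0$,

$$\int\log|1-\lambda/w|\,d\chi=\frac{\Gamma(\sqrt\varepsilon)}{\sqrt\varepsilon}-\frac{\Gamma(\sqrt{\varepsilon+s})+\log(1+s/w)}{\sqrt{\varepsilon+s}}.$$

Here $\Gamma=0$ if $w\ge\varepsilon$, and $\Gamma(c)=2\operatorname{artanh}(\sqrt{\varepsilon-w}/c)$ otherwise. Since $\Gamma$ is nonnegative and nonincreasing, $\int u\,d\chi\ge-u(-s)/\sqrt s$.

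On the other hand, $u\le-R_{\boldsymbol\omega}$ on $\Lambda$, and (2.3) gives $u\le-R_{\boldsymbol\omega}+\log(4\lambda/\alpha^2)$ for $\lambda>L$. The last logarithm contributes $O(\alpha^{-3})$ to the integral. By (4.3) and Lemma 4.1,

$$R_{\boldsymbol\omega}\Big(\frac1{\sqrt\varepsilon}-\frac1{\sqrt s}\Big)\le(2+o(1))\frac{1+\ell\sqrt s}{\alpha\ell}.$$

The choice $\sqrt s=\sqrt\varepsilon+(\varepsilon+\sqrt\varepsilon/\ell)^{1/2}$ gives the result. □

### 4.3. Arbitrary positive parameters

When parameters above $2$ are allowed, a single large parameter can nearly remove a prescribed small eigenvalue, at essentially the least cost permitted by Lemma 4.1.

**Lemma 4.3.** *Let $\alpha$ be sufficiently large and $\ell^{-2}\le w\le1/10$. There is $\omega\in[1,\ell^3]$, depending measurably on $w$, such that the cycle consisting of $\omega$ and $\lceil\alpha\sqrt\ell\rceil$ copies of $1/\alpha$ satisfies*

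$$\rho(T(\lambda))\le\begin{cases}|1-\lambda/w|+\ell^{-4}\lambda/w,&0\le\lambda\le1,\\ \alpha^2e^{C\sqrt\ell},&1\le\lambda\le L.\end{cases}$$

**Proof.** For every $\omega\in[1,\ell^3]$ we have

$$\log|D|\le3\log\ell-\sqrt\ell<0,\qquad k\int_{[1,\infty)}\frac{d\nu(y)}y\le\sqrt\ell.\tag{4.4}$$

The second estimate follows from Lemma 2.2(c) and (2.9), by comparison with the constant cycle $1/\alpha$. By Lemma 2.2(b), each $H_\varphi$ has at most one eigenvalue below $1$.

Let $q(\omega)=\min_\varphi\lambda_{\min}(H_\varphi)$. This function is continuous, and $q(1)\ge1$. Apply (2.8) with $\omega=\ell^3$ and $\tau=\ell^{-1/2}$. Together with (2.7) and (4.4), it gives

$$\log(1+\ell^{5/2})\le\log\big(1+3\ell^{-1/2}/q(\ell^3)\big)+3.$$

Thus $q(\ell^3)\le C\ell^{-3}<w$. Choose the least $\omega\ge1$ with $q(\omega)=w$. This choice is monotone in $w$, hence measurable.

As $\varphi$ varies, $\lambda_{\min}(H_\varphi)$ fills an interval $[w,w']$, on which $ku=\log|D|$. We claim that $w'\le(1+\ell^{-4})w$. Otherwise, average (2.7) over $[w,(1+\ell^{-4})w]$. The mean of $\log|y-\lambda|$ over an interval of length $h$ is at least $\log(h/2e)$. So the part of $k\nu$ below $1$ contributes at least $-6\log\ell-C$. By (4.4), the rest contributes at least $-\frac25\sqrt\ell$. This contradicts the bound on $\log|D|$.

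Hence $k\nu$ has mass one in $[w,(1+\ell^{-4})w]$, and its remaining mass lies in $[1,\infty)$. The first assertion now follows from (2.7).

For $1\le\lambda\le L$, use the coordinates $(\xi,\hat v)=(\xi,v/\sqrt\lambda)$. Then

$$M_{1/\alpha}=\begin{pmatrix}1&y\\-y&1-y^2\end{pmatrix}+O(1/\alpha),\qquad y=\frac{\sqrt\lambda}\alpha\le\frac32.$$

The displayed matrix preserves the form $\xi^2+y\xi\hat v+\hat v^2$, which is uniformly equivalent to the Euclidean one. So the product of the small sweeps has norm at most $e^{C\sqrt\ell}$. Since $\|M_\omega\|\le C\ell^6\alpha^2$, the second assertion follows. □

**Theorem 4.4.** *As $\alpha\to\infty$ and $\beta\to1$ in any manner,*

$$R_+=(1+o(1))\frac{\psi+\sinh\psi}{\alpha\log\alpha},\qquad\psi=\operatorname{arcosh}\big(1+(1-\beta^2)\log\alpha\big).$$

*In this limit, $R_+\sim R_{CG}\sqrt{2/\log\alpha}$ if $(1-\beta^2)\log\alpha\to0$, and $R_+\sim R_b$ if $(1-\beta^2)\log\alpha\to\infty$.*

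**Proof.** Put $\delta=\varepsilon+2/\ell$. Then $\delta\to0$, and

$$G_{[\varepsilon,\delta]}(0)=\psi,\qquad\ell\sqrt{\varepsilon\delta}=\sinh\psi.$$

*Upper bound.* The harmonic measure of $[\varepsilon,\delta]$ seen from $0$ is

$$d\chi(\lambda)=\frac{\sqrt{\varepsilon\delta}\,d\lambda}{\pi\lambda\sqrt{(\lambda-\varepsilon)(\delta-\lambda)}},$$

and its mean is $\sqrt{\varepsilon\delta}$. The function $\log|1-\lambda/w|-G_{[\varepsilon,\delta]}(\lambda)$ is subharmonic off the interval, including at infinity. Hence

$$\int\log|1-\lambda/w|\,d\chi\ge-\psi\qquad(w>0).$$

For $w\ge1$, the same integral is at least $-\sqrt{\varepsilon\delta}/((1-\delta)w)$. Integrate (2.7) against $\chi$ and apply Lemma 4.1. For any positive cycle with $R_{\boldsymbol\omega}>0$, we get

$$R_{\boldsymbol\omega}\le\psi\,\nu([0,1))+\frac{\sqrt{\varepsilon\delta}}{1-\delta}\int_{[1,\infty)}\frac{d\nu}w\le(1+o(1))\frac{\psi+\sinh\psi}{\alpha\ell}.$$

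*Lower bound.* We distribute the targets $w$ by the equilibrium measure for a linear external field (cf. [8]). This is the probability measure

$$d\sigma(w)=\frac\ell\pi\sqrt{\frac{\delta-w}{w-\varepsilon}}\,dw,\qquad\varepsilon<w<\delta.$$

Its potential $V(\lambda)=\int\log|1-\lambda/w|\,d\sigma(w)$ has $V(0)=0$. Inside the interval $V'=\ell$, and outside it

$$V'(\lambda)=\ell-\ell\sqrt{(\lambda-\delta)/(\lambda-\varepsilon)}.$$

So for every $\lambda\ge\varepsilon$,

$$V(\lambda)-\ell\lambda\le-\ell\int_0^\varepsilon\sqrt{\frac{\delta-y}{\varepsilon-y}}\,dy=-(\psi+\sinh\psi).\tag{4.5}$$

To a target $w\ge\ell^{-2}$ we assign the cycle of Lemma 4.3. To a target $w<\ell^{-2}$ we assign the cycle $(1,w^{-1/2})$, for which

$$\rho(T(\lambda))=|(1-\lambda)(1-\lambda/w)|.$$

The second factor is that of a Richardson step, as used by Young [12]. Weight these cycles by $\sigma$, and add $\omega_-$ with weight $Q$. The resulting measure $\mathfrak m$ has

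$$\int k\,d\mathfrak m=(1+\kappa+o(1))\alpha\ell.$$

We show that eventually Lemma 2.1 applies with $c=\psi+\sinh\psi$.

First let $1\le\lambda\le L$. The density of $\sigma$ is at most $\sqrt{\ell/(w-\varepsilon)}$. So the cycles of length two contribute at most

$$\int_0^{\ell^{-2}}\log(L^2/y)\sqrt{\ell/y}\,dy\le C\sqrt\ell.$$

By Lemma 4.3 and (4.2), $\int\log\rho(T)\,d\mathfrak m\le-2\kappa\ell+C\sqrt\ell$. This is eventually below $-c$, because $c\le2(1+\varepsilon\ell)=o(\ell)$.

Now let $\varepsilon\le\lambda\le1$. Then

$$\int\log\rho(T)\,d\mathfrak m\le V(\lambda)+Z(\lambda)-(1+\kappa)\ell\lambda,$$

where

$$Z(\lambda)=\int_{w\ge\ell^{-2}}\log\Big(1+\frac{\ell^{-4}\lambda}{|w-\lambda|}\Big)d\sigma(w).$$

If $\lambda\le\ell^{-2}/2$, then $Z(\lambda)\le2\ell^{-2}\lambda$. Otherwise use $\log(1+y)\le4y^{1/4}$ and the bound $\int|w-\lambda|^{-1/4}d\sigma\le C\ell^{1/4}$, which follows by rescaling $[\varepsilon,\delta]$ to $[0,2]$. They give

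$$Z(\lambda)\le C\ell^{-3/4}\lambda^{1/4}\le C\ell^{3/4}\lambda.$$

So eventually $Z(\lambda)\le\kappa\ell\lambda$, and (4.5) gives the required bound. Since $\kappa$ is arbitrary, the asymptotic formula follows.

Finally, $\psi+\sinh\psi\sim2\sqrt{2\varepsilon\ell}$ when $\varepsilon\ell\to0$, and $\psi+\sinh\psi\sim\varepsilon\ell$ when $\varepsilon\ell\to\infty$. By (1.2), $R_{CG}\sim2\sqrt\varepsilon/\alpha$ and $R_b\sim\varepsilon/\alpha$. This proves the two special cases. □

## 5. Remarks and conclusions

The cycle (3.1) needs no more work or storage per sweep than stationary SOR. For example, let $\alpha^2=\beta^2=0.99$. The best constant parameter is $1$, with convergence factor $0.99$. The parameters (3.1) are about $0.604$ and $2.901$, and give the factor $0.868$ per sweep.

The upper bounds on the rates also restrict finite runs. By Lemma 2.1, any $k$ positive parameters satisfy $\max_\Lambda\|T\|\ge e^{-kR_+}$, even if $k$ is known in advance. These are worst-case bounds over the cross. They do not exclude faster convergence when individual eigenvalues are known.

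All results assume exact arithmetic. The cycles of Section 4 are long and may amplify the error at intermediate sweeps, and we make no claim about their numerical stability.

Two problems remain open. The first is the exact value of $R_+$ at fixed $\alpha,\beta>0$ with $\alpha\ne\beta$, where Theorem 3.2 shows only that it is less than $R_{CG}$. The second is whether real parameters of both signs remove the factor $\sqrt{\log\alpha}$, as complex parameters do. The Hermitian representation (2.4) is then lost, so our upper bounds do not apply.
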